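# Can depth overcome over-squashing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Giovanni et al. (2024) showed that a Message Passing Neural Network (MPNN) with bounded weights must be deep in order to mix the features of poorly connected nodes. We show that, at bounded width, there are simple quadratic tasks for which no depth suffices. Our main theorem bounds the information that an MPNN can use from one region of a graph when combining it with a distant region. The bound depends on the width, the product of the layer norms and the spectrum of the graph, but not on the depth. It allows exact real arithmetic, arbitrary positional encodings and nonlinear messages. On a $D$-dimensional torus with $n$ nodes, an MPNN of width $d$ with affine messages needs a product of norms $\exp(\Omega((n/d)^{1/(D+1)}))$, up to polynomial factors, to approximate the inner product of two distant slabs. An explicit network attains this rate.

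## 1 Introduction

MPNNs often fail on tasks that involve distant nodes. Alon and Yahav (2021) attributed this to **over-squashing**: too many signals have to share a hidden vector of fixed size. Di Giovanni et al. (2024) turned this intuition into a statement about expressive power. They defined the *mixing* of two nodes through the Hessian of the output, and proved that a network with bounded weights needs a minimum depth, involving the commute time, to reach a given mixing.

That minimum depth is always finite, and it does not depend on the width. Communication bounds do involve the width, but they constrain its product with the depth (Loukas, 2020; Mishayev et al., 2025). Both kinds of condition can therefore be met by adding layers, which leaves a question open:

> *Can a narrow MPNN with bounded weights mix many distant features, if it is deep enough?*

**Contributions.** We show that it cannot, and we determine the size of the obstruction on cycles and grids. We measure the weights by the *gain*, the product of the layer norms.

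- On every graph, we bound the information that an MPNN of any depth can use across a given distance (Theorem 3.2). This bounds the effective rank of its average Hessian (Corollary 3.3).
- We deduce stretched-exponential lower bounds on the gain for tasks whose pairwise mixing is at most one (Theorems 4.1 and 4.2). At fixed width, the bound is $e^{\Omega(\sqrt n)}$ on a cycle and $e^{\Omega(n^{1/4})}$ on a three-dimensional torus.
- We construct matching networks (Theorem 5.1). Above a constant width, the rate is sharp in both $n$ and $d$ for affine messages, and in $n$ for arbitrary messages.

## 2 Message passing with a bounded gain

**Definitions on graphs.** Let $\mathsf G$ be a connected graph, possibly bipartite, with $n\ge2$ nodes and edge set $\mathsf E$. Put $\mathsf A_{vu}=(\deg v\,\deg u)^{-1/2}$ on edges and zero elsewhere. The row sums of $\mathsf A$ are at most $\gamma=(\deg_{\max}/\deg_{\min})^{1/2}$. If $\mu_1,\dots,\mu_n\in[-1,1]$ are its eigenvalues, we count the *slow modes* by
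$$\mathcal N(\xi)=\#\{j:\ 1-\mu_j^2<\xi^2\},\qquad \xi>0 .$$
We write $|\cdot|$ for the Euclidean norm. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Logarithms are natural.

**The networks.** We use the class of Di Giovanni et al. (2024). It has width $d$, depth $m$, states $h_v^{(t)}\in\mathbb R^d$, and
$$h_v^{(t)}=\sigma\Big(\Omega^{(t)}h_v^{(t-1)}+W^{(t)}\sum_u\mathsf A_{vu}\,\psi^{(t)}(h_v^{(t-1)},h_u^{(t-1)})\Big),\qquad y=\theta^\top\mathsf{READ}(h^{(m)}). \tag{1}$$
The readout is SUM, MEAN or MAX. We assume that $\sigma$ is 1-Lipschitz, that $\|\Omega^{(t)}\|_{\rm op}\le\omega$ and $\|W^{(t)}\|_{\rm op}\le\mathsf w$, and that
$$|\psi^{(t)}(a,b)-\psi^{(t)}(a',b')|\le c_1|a-a'|+c_2|b-b'| .$$
These four constants may vary with $t$. The messages are *affine* if every $\psi^{(t)}$ is affine, as in GCN.

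**Definition 2.1.** The gain of layer $t$ is $g_t=\omega+\mathsf w(c_1\gamma+c_2)$. The **gain** of the network is $\Gamma=|\theta|\,g_1\cdots g_m$.

The commute-time theorem of Di Giovanni et al. (2024, Theorem 4.4) assumes $\mathsf w\le1$, $\omega/\mathsf w+c_1\gamma+c_2\le1$ and $|\theta|=1$. We call such networks *normalized*. They have $\Gamma\le1$ at every depth. Rescaling $\theta$ rescales both $y$ and $\Gamma$. Hence, if a target $Q$ needs gain $\Gamma_0$, normalized networks fail on $\delta Q$ for every $\delta>1/\Gamma_0$.

**The inputs.** Fix node sets $U,V$ at distance $r\ge1$. The input is $h_v^{(0)}=(x_v,p_v)$. The scalars $x_v$ are independent uniform signs on $U\cup V$ and vanish elsewhere. The vectors $p_v\in\mathbb R^{d-1}$ are arbitrary fixed positional encodings, which may depend on the task.

## 3 On the number of interactions that an MPNN can induce

**Definition 3.1.** The **mean mixing** of $y$ is the matrix $\mathbf M\in\mathbb R^{U\times V}$ with $\mathbf M_{uv}=\mathbb E[x_ux_v\,y]$.

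For smooth $y$, this entry is the average of $\partial^2y/\partial x_u\partial x_v$ over $(x_u,x_v)\in[-1,1]^2$ and the remaining signs. The mixing of Di Giovanni et al. is the maximum of such derivatives in absolute value, so their theory bounds the entries of $\mathbf M$. We will bound its effective rank.

To motivate the result, think of linear diffusion, and of signals below $e^{-L}$ as too weak to affect the output. The signals from $U$ and $V$ take time about $r^2/L$ to meet. By then, only modes of frequency $O(L/r)$ survive, and each holds about $L$ bits per channel.

This picture is not a proof, since nonlinear layers create high frequencies and can re-encode the data at every step. The next theorem shows that the count is nevertheless correct.

**Theorem 3.2.** *Consider an MPNN (1) of width $d$, gain $\Gamma$ and any depth. For $\varepsilon>0$, let $L=\log(8+3n\Gamma/\varepsilon)$ and*
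$$K=\begin{cases}d\,L\;\mathcal N(5L/r)&\text{for affine messages,}\\[2pt] 900\,d\log(110d)\,L\;\mathcal N(150\sqrt d\,L/r)&\text{for arbitrary messages.}\end{cases}$$
*There is a random variable $\Pi$, generated from $x_U$ and independent noise, such that*
$$I(x_U;\Pi)\le K\qquad\text{and}\qquad\big\|y-\mathbb E[y\mid\Pi,x_V]\big\|_2\le\varepsilon .$$

Here $I$ is mutual information. The noise belongs only to the analysis, and the network itself is exact.

**Corollary 3.3.** *In the same setting,*
$$\|\mathbf M\|_*\le\sqrt{2K\operatorname{Var}(y)}+\varepsilon\sqrt n .$$
*Moreover, for every $B\in\mathbb R^{U\times V}$,*
$$\|y-x_U^\top Bx_V\|_2\ \ge\ \big(\|B\|^2-2K\|B\|_{\rm op}^2\big)_+^{1/2}-\varepsilon. \tag{2}$$

> **Message of the Section:** *The width, the gain and the slow modes limit the number of independent interactions between two distant regions. Additional layers do not raise this limit.*

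## 4 Over-squashing persists at every depth

Let $U=\{u_1,\dots,u_N\}$ and $V=\{v_1,\dots,v_N\}$. The *matching task* is
$$Q=\sum_{i=1}^N x_{u_i}x_{v_i}.$$
Its variance is $N$, and each pair of nodes has mixing zero or one. We say that $y$ **fits** $Q$ if $\mathbb E(y-Q)^2\le N/2$.

### 4.1 The case of an arbitrary graph

**Theorem 4.1.** *Let $\tau$ be the smallest commute time between a node of $U$ and a node of $V$. If an MPNN of any depth with affine messages fits $Q$, then*
$$\log(8+30n\Gamma)\ \ge\ \sqrt{\frac{N\,r}{126\,d\,|\mathsf E|}}\ \ge\ \frac1{16|\mathsf E|}\sqrt{\frac{N\tau}{d}} .$$
*For arbitrary messages, the same holds with $d$ replaced by $Cd^{3/2}\log(2d)$, where $C$ is an absolute constant.*

Suppose that the graph is sparse and the task involves a constant fraction of its nodes. With affine messages, polynomial gain then requires $r=O(d\log^2n)$. Any sparse rewiring that makes the task feasible at such a gain must bring the two sets this close.

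### 4.2 The case of cycles and grids

Fix $D\ge1$, let $R\ge4$ be a power of two, and take the torus $\mathbb Z_{4R}^D$. The *slab task* matches each $u\in U=\{0\le u_1<R\}$ with $u+2Re_1$. Thus $N=n/4$ and $r=R+1$.

**Theorem 4.2.** *There is $c=c(D)>0$ such that every MPNN with affine messages that fits the slab task satisfies*
$$\log(8+30n\Gamma)\ \ge\ c\,(n/d)^{1/(D+1)} .$$
*For arbitrary messages, the same holds with $d$ replaced by $d^{1+D/2}\log(2d)$.*

**Some examples.** On a cycle, with $c_2=1/2$, the commute-time theorem asks for at most $O(n^2)$ layers. Theorem 4.2 shows that normalized networks of fixed width fail at every depth, even after the target is scaled down by $e^{-c'\sqrt n}$.

For $D=3$, all commute times are $O(|\mathsf E|)$, as on an expander (Chandra et al., 1996). This is the property for which Di Giovanni et al. regard expanders as optimal for message passing. Yet the slab task needs gain $e^{\Omega(n^{1/4})}$ at fixed width.

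> **Message of the Section:** *Small pairwise mixing, optimal commute times and unlimited depth together do not make a task feasible for a narrow network with bounded gain.*

## 5 A network that attains the lower bound

**Theorem 5.1.** *There are constants $d_0$ and $C$, depending only on $D$, with the following property. For every $d\ge d_0$, some ReLU MPNN of width $d$ computes the slab task exactly, with*
$$m\le CR^2\qquad\text{and}\qquad\Gamma\le n^C\exp\big(C(n/d)^{1/(D+1)}\big).$$
*It has affine messages, SUM readout and positional encodings with entries in $[0,2]$. Every layer has $\mathsf w=1$, $c_1=0$ and $\omega=c_2=1/2$.*

The network packs the bits in each box of side $\ell$ into $O(d)$ real numbers. It then slides the boxes across the torus, using ReLU to erase whatever diffuses out of them. Packing costs $e^{O(\ell^D/d)}$ and transport costs $e^{O(R/\ell)}$. Balancing the two gives the theorem.

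For affine messages and $d_0\le d\le n/\log^{D+2}n$, the least gain over all depths is therefore
$$\exp\Big(\Theta\big((n/d)^{1/(D+1)}\big)\Big).$$
Polynomial gain is possible if and only if $d=\Omega(n/\log^{D+1}n)$. In particular, a lower bound that ignores the width can never give more than a polynomial on this task.

## 6 Discussion

**Related work: sensitivity and mixing.** Topping et al. (2022), Black et al. (2023) and Di Giovanni et al. (2023, 2024) bound the derivatives associated with one pair of nodes. Bianchi (2026) studies the diffusive growth of the interaction range. Oono and Suzuki (2020) prove that deep GCNs collapse onto the leading eigenspace. Their rate is set by the spectral gap, so on a torus it takes effect only after the slabs have had time to interact. Our argument controls the state before they meet.

**Differences from existing information bounds.** The closest results are the counting and communication bounds of Alon and Yahav (2021), Loukas (2020) and Mishayev et al. (2025). They assume finite precision, and either fix the depth or weaken as it grows. Banerjee et al. (2022) study information decay in a model with noisy gates. To our knowledge, ours is the first superpolynomial trade-off between width and weights for over-squashing that holds at all depths.

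**Origin of the tools.** Lemma B.1 is the argument of Carne (1985). Lemma C.1 is the Gaussian bound of rate-distortion theory (Cover and Thomas, 2006). Spending information only on modes that fail to contract follows the data-rate theorems of control (Nair and Evans, 2004). Reducing covariance by cheap observations appears in Eldan (2020). We also use the bound of Welch (1974) and the bit extraction of Bartlett et al. (1998). The main new step is Lemma C.3, which obtains compression from bounds on the *lengths* of node-wise differences alone.

### 6.1 Limitations and ways forward

The gain is a product of norm bounds, and it can greatly exceed the true Lipschitz constant. Our results matter when the layer gains are close to one or smaller, and when $r$ is much larger than $\log n$. They do not cover attention. For nonlinear messages, the lower and upper bounds differ in their dependence on $d$, and we do not know whether such messages can exploit this gap.

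## A Outline of the appendix

Appendix B collects two spectral estimates. Appendices C, D and E prove the results of Sections 3, 4 and 5.

## B Spectral estimates on graphs

For a node set $H$, let $1_H$ be the operator that sets all rows outside $H$ to zero.

**Lemma B.1.** *Let $S_i=(1-b_i)I+b_i\mathsf A$, with $b_i\in[0,1]$ and $b_1+\dots+b_t\le T$. If $f\in\mathbb R^n$ is supported at distance at least $\rho$ from $H$, and $0<\rho\le T$, then*
$$|1_HS_t\cdots S_1f|\le2e^{-0.4\rho^2/T}|f| .$$

*Proof.* Let $X$ be a sum of independent steps, where step $i$ is $\pm1$ with probability $b_i/2$ each and zero otherwise. Then $\prod_i(1-b_i+b_i\cos\phi)=\mathbb E\cos(X\phi)$. Hence $S_t\cdots S_1=\mathbb E\,\mathsf T_{|X|}(\mathsf A)$, where the $\mathsf T_j$ are the Chebyshev polynomials.

We have $\|\mathsf T_j(\mathsf A)\|_{\rm op}\le1$, and $1_H\mathsf T_j(\mathsf A)f=0$ for $j<\rho$. Finally, with $\alpha=\rho/T\le1$,
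$$\Pr(|X|\ge\rho)\le2e^{T(\cosh\alpha-1)-\alpha\rho}\le2e^{0.6T\alpha^2-\alpha\rho}=2e^{-0.4\rho^2/T}.\qquad\square$$

**Lemma B.2.** *On $\mathbb Z_s^D$ we have $\mathcal N(\xi)\le2(1+\sqrt D\,s\xi)^D$. On every graph we have $\mathcal N(\xi)\le2+4|\mathsf E|\xi$.*

*Proof.* The eigenvalues of the torus are $\mu=D^{-1}\sum_i\cos\phi_i$, with $\phi_i\in(2\pi/s)\mathbb Z\cap(-\pi,\pi]$. If $\mu\ge0$ is slow, then $1-\mu<\xi^2$. Thus $2\phi_i^2/\pi^2\le1-\cos\phi_i<D\xi^2$, which leaves at most $1+\sqrt D\,s\xi$ choices for each $\phi_i$. For $\mu<0$, shift the angles by $\pi$.

For a general graph we may assume $\xi\le1$. Take a closed walk $(v_i)_{i\in\mathbb Z_s}$ of length $s=2|\mathsf E|$ that uses each edge twice. The map $(Jf)_i=f_{v_i}/\sqrt{\deg v_i}$ is an isometry, and $\sum_i(Jf)_i(Jf)_{i+1}=f^\top\mathsf Af$. So $\mathsf A$ is a compression of the corresponding operator on $\mathbb Z_s$. Cauchy interlacing at both ends of the spectrum reduces the claim to the case $D=1$. $\square$

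## C Proofs for Section 3

If $\Gamma=0$, the output is constant, so assume $\Gamma>0$. Rescale the states as $z^{(t)}=h^{(t)}/(g_1\cdots g_t)$, and write $z^{(t)}=F_t(z^{(t-1)})$. Put
$$b_t=\mathsf wc_2/g_t\in[0,1],\qquad S_t=(1-b_t)I+b_t\mathsf A,\qquad T_t=b_1+\dots+b_t .$$
We call $b_t$ the *duration* of layer $t$. For $z\in\mathbb R^{n\times d}$, let $[z]\in\mathbb R^n$ be the vector of row norms. The triangle inequality in (1) gives, entrywise and for all $z,z'$,
$$[F_t(z)-F_t(z')]\le S_t[z-z']. \tag{3}$$
These inequalities compose, because $S_t$ has nonnegative entries. They also show that each $F_t$ is 1-Lipschitz. For affine messages we have in addition
$$\|F_t(z)-F_t(z')\|\le(1-b_t)\|z-z'\|+b_t\|\mathsf A(z-z')\|. \tag{4}$$

### C.1 Measuring a hidden state

A *transcript* $\Pi$ is a random variable generated from $x_U$ and independent noise. Extending it by $Y$ *costs* $I(x_U;Y\mid\Pi)$, and costs add by the chain rule. For a function $Z$ of $(x_U,\Pi)$, define
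$$\mathcal V(Z\mid\Pi)=\mathbb E\|Z-\mathbb E[Z\mid\Pi]\|^2=\tfrac12\mathbb E\|Z-Z'\|^2, \tag{5}$$
where $Z'$ is a conditionally independent copy of $Z$ given $\Pi$. This quantity does not increase when we extend $\Pi$ or apply a 1-Lipschitz map to $Z$. Its square root is a seminorm in $Z$.

**Lemma C.1.** *If $Z$ takes values in $\mathbb R^k$ and $a\ge0$, there is an extension $Y$ of cost at most $ka/2$ with $\mathcal V(Z\mid\Pi,Y)\le e^{-a}\mathcal V(Z\mid\Pi)$.*

*Proof.* Condition on $\Pi$, center $Z$, and write $\mathbb E|Z|^2=ks^2$. We may assume $a,s>0$. Let $Y$ be $Z$ plus Gaussian noise of variance $s^2/(e^a-1)$ per coordinate. Gaussians maximize entropy at a given second moment, so the cost is at most $\frac k2\log(1+e^a-1)=ka/2$. The estimator $(1-e^{-a})Y$ has mean squared error $e^{-a}ks^2$. $\square$

For nonlinear messages, (3) controls only lengths. The next lemma shows that learning two distances, to the origin and to a random copy, reveals part of a vector.

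**Lemma C.2.** *Let $X,X'\in\mathbb R^d$ be conditionally i.i.d. given $Y_1$, and let $Y$ determine $(Y_1,X')$. Put*
$$a^2=\mathcal V\big(|X|\ \big|\ Y_1\big),\qquad b^2=\mathcal V\big(|X-X'|\ \big|\ Y\big),\qquad c^2=\mathbb E\big|\mathbb E[X\mid Y]\big|^2 .$$
*Then $\mathbb E|X|^2\le d\,(23a^2+20b^2+2c^2)$.*

*Proof.* Let $\rho=\mathbb E[\,|X|\mid Y_1]$. Let $\Theta,\Theta'$ be the unit directions of $X,X'$, with a fixed direction assigned to the zero vector. Both $X-\rho\Theta$ and $X'-\rho\Theta'$ have $L^2$ norm $a$. Consider $J=\rho\langle\Theta,\Theta'\rangle$. A $d\times d$ matrix of trace one has squared Frobenius norm at least $1/d$, so
$$\mathbb E[J^2\mid Y_1]=\rho^2\,\big\|\mathbb E[\Theta\Theta^\top\mid Y_1]\big\|^2\ge\rho^2/d .$$

We now bound $\mathbb EJ^2$ from above. The variable $\Delta=\rho|\Theta-\Theta'|$ is within $2a$ of $|X-X'|$ in $L^2$. For fixed $\rho>0$, the function $J=\rho-\Delta^2/(2\rho)$ is 2-Lipschitz in $\Delta\in[0,2\rho]$, and $J=0$ when $\rho=0$. Therefore
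$$\mathcal V(J\mid Y)\le4(b+2a)^2\le20(a^2+b^2).$$
Also, $\mathbb E[J\mid Y]=\langle\mathbb E[\rho\Theta\mid Y],\Theta'\rangle$ has $L^2$ norm at most $a+c$. Together these give $\mathbb E\rho^2\le d(22a^2+20b^2+2c^2)$. Since $\mathbb E|X|^2=\mathbb E\rho^2+a^2$, the claim follows. $\square$

From now on, fix $\xi\in(0,1]$. Let $P$ be the orthogonal projection onto the $k=\mathcal N(\xi)$ slow modes, and let $P^\perp=I-P$.

**Lemma C.3.** *Let $F$ be a block of consecutive layers of total duration at least $\xi^{-2}$, and let $Z\in\mathbb R^{n\times d}$ be a function of $x_U$. Every transcript $\Pi$ has an extension $Y$ of cost at most $k\log(110d)$ with*
$$\mathcal V(F(Z)\mid\Pi,Y)\le\Big(1-\frac1{440d}\Big)\mathcal V(Z\mid\Pi).$$

*Proof.* By convexity, $(1-b+b\mu)^2\le1-b(1-\mu^2)$. The product of the $S_t$ over the block therefore has squared eigenvalues at most $e^{-1}$ outside the slow modes. By (3),
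$$\|F(z)-F(z')\|^2\le\|z-z'\|^2-\tfrac12\big|P^\perp[z-z']\big|^2. \tag{6}$$
We argue conditionally on $\Pi$ and average at the end. Let $\bar Z$ and $s^2$ be the mean and total variance of $Z$, and put $\eta=1/(110d)$. We need to reach variance $(1-\eta/4)s^2$.

*Step 1.* Let $f=[Z-\bar Z]$, so that $\mathbb E|f|^2=s^2$. If $\mathbb E|P^\perp f|^2\ge\eta s^2$, then (6) gives $\mathbb E\|F(Z)-F(\bar Z)\|^2\le(1-\eta/2)s^2$, and we stop. Otherwise, apply Lemma C.1 to $Pf$ with $a=\log(1/\eta)$. The resulting $Y_1$ satisfies $\mathcal V(f\mid Y_1)\le2\eta s^2$.

*Step 2.* Using fresh noise, draw $Z'$ from the law of $Z$ given $Y_1$. Let $f'=[Z-Z']$, so that $\mathbb E|f'|^2\le2s^2$. If $\mathbb E|P^\perp f'|^2\ge\eta s^2$, then (5) and (6) give $\mathcal V(F(Z)\mid Y_1)\le(1-\eta/4)s^2$, and we stop. Otherwise, append $Z'$, which costs nothing, and apply Lemma C.1 to $Pf'$ with the same $a$. The full extension $Y=(Y_1,Z',Y_2)$ satisfies $\mathcal V(f'\mid Y)\le3\eta s^2$.

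*Step 3.* Apply Lemma C.2 to $Z_v-\bar Z_v$ and $Z'_v-\bar Z_v$, and sum over the nodes $v$. This gives
$$s^2\le d\big(46\eta s^2+60\eta s^2+2(s^2-\mathcal V(Z\mid Y))\big).$$
Hence $\mathcal V(F(Z)\mid Y)\le\mathcal V(Z\mid Y)\le(1-2\eta)s^2$.

We made at most two measurements, each of cost at most $\frac k2\log(1/\eta)$. $\square$

Let $\zeta^{(t)}$ denote the state $z^{(t)}$ when $x_V$ is replaced by zero. It is a function of $x_U$, and the total variance of $\zeta^{(0)}$ is at most $n$.

**Proposition C.4.** *There is a transcript with $\mathcal V(\zeta^{(t)}\mid\Pi)\le ne^{-2L}$ in each of the following cases.*

1. *For affine messages and $T_t\ge2L/\xi^2$, at cost at most $dLk$.*
2. *For arbitrary messages and $T_t\ge1800\,dL/\xi^2$, at cost at most $900\,d\log(110d)Lk$.*

*Proof.* For case 1, put $\nu=2L/T_t\le\xi^2$. Squaring (4) and using convexity gives
$$\|F_i(z)-F_i(z')\|^2\le\|P(z-z')\|^2+e^{-b_i\nu}\|P^\perp(z-z')\|^2 .$$
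Before layer $i$, apply Lemma C.1 to the $dk$ coordinates of $P\zeta^{(i-1)}$, with $a=b_i\nu$. By (5), the measurement and the layer together multiply the conditional variance by at most $e^{-b_i\nu}$. Over all layers, the factor is $e^{-2L}$ and the cost is at most $dk\nu T_t/2=dLk$.

For case 2, group the layers greedily into blocks of duration between $\xi^{-2}$ and $2\xi^{-2}$. We can form $\lfloor900dL\rfloor\ge880dL$ such blocks. Apply Lemma C.3 to each of them. The remaining layers do not increase the conditional variance. $\square$

### C.2 Proof of Theorem 3.2

Take $\xi=5L/r$ for affine messages, and $\xi=150\sqrt d\,L/r$ otherwise. If $\xi>1$, then $K\ge n$ and $\Pi=x_U$ suffices. So assume $\xi\le1$. Then $r\ge5L\ge10$, and $T:=r^2/(10L)$ satisfies $T\ge r/2\ge5$.

Let $t\le m$ be the last layer with $T_t\le T$. Write $y=\Phi(z^{(t)})$. For each of the three readouts, $\Phi$ is $\Gamma\sqrt n$-Lipschitz on all of $\mathbb R^{n\times d}$.

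Let $H$ be the set of nodes at distance less than $r/2$ from $U$. Let $\tilde\zeta^{(t)}$ be the state when $x_U$ is replaced by zero. Apply (3) and Lemma B.1 with $\rho=r/2$, once on $H$ and once on its complement. This gives
$$\big\|z^{(t)}-1_H\zeta^{(t)}-1_{H^c}\tilde\zeta^{(t)}\big\|\le2\sqrt n\,e^{-L}.$$
Thus $\tilde y=\Phi(1_H\zeta^{(t)}+1_{H^c}\tilde\zeta^{(t)})$ is within $2n\Gamma e^{-L}$ of $y$.

Suppose first that $t<m$. Then $T_t>T-1\ge0.8T$. In both cases, $0.8T$ is exactly the duration required by Proposition C.4, which yields a transcript of cost at most $K$. Replacing $\zeta^{(t)}$ by $\mathbb E[\zeta^{(t)}\mid\Pi]$ changes $\tilde y$ by at most $n\Gamma e^{-L}$ in $L^2$.

Suppose next that $t=m$. Then $\tilde y$ depends on $x_U$ only through the sum, or the coordinatewise maximum, of $\zeta_v^{(m)}$ over $v\in H$. This vector lies in $\mathbb R^d$ and has total variance at most $n^2$, and $\tilde y$ is $\Gamma$-Lipschitz in it. Measure it by Lemma C.1 with $a=2L$, at cost at most $dL\le K$. Replacing it by its conditional mean again changes $\tilde y$ by at most $n\Gamma e^{-L}$ in $L^2$.

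In either case, a function of $(\Pi,x_V)$ is within $3n\Gamma e^{-L}\le\varepsilon$ of $y$ in $L^2$. The conditional expectation is at least as close. $\square$

### C.3 Proof of Corollary 3.3

Let $\hat x=\mathbb E[x_U\mid\Pi]$. Pinsker's inequality and the independence of the signs give
$$\mathbb E|\hat x|^2\le2\sum_{u\in U}I(x_u;\Pi)\le2K .$$
Let $\mathcal P$ be conditional expectation given $(\Pi,x_V)$, and put $Q_B=x_U^\top Bx_V$. Then $\|Q_B\|_2=\|B\|$ and $\mathcal PQ_B=\hat x^\top Bx_V$, so $\|\mathcal PQ_B\|_2^2\le2K\|B\|_{\rm op}^2$. Since $\mathcal P$ is an orthogonal projection,
$$\|y-Q_B\|_2\ge\|(1-\mathcal P)Q_B\|_2-\|(1-\mathcal P)y\|_2,$$
which gives (2). If $\|B\|_{\rm op}\le1$, then $\|B\|\le\sqrt n$ and
$$\langle B,\mathbf M\rangle=\mathbb E[(y-\mathbb Ey)\,\mathcal PQ_B]+\mathbb E[(y-\mathcal Py)\,Q_B]\le\sqrt{2K\operatorname{Var}(y)}+\varepsilon\sqrt n .$$
Taking the supremum over such $B$ bounds $\|\mathbf M\|_*$. $\square$

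## D Proofs for Section 4

Apply (2) with $B=I_N$ and $\varepsilon=1/10$, so that $L=\log(8+30n\Gamma)$. If $y$ fits $Q$, then
$$(N-2K)_+^{1/2}\le(2^{-1/2}+0.1)\sqrt N,$$
and hence $N\le6K$.

**Proof of Theorem 4.1.** For affine messages, Lemma B.2 together with $r\le|\mathsf E|$ and $L\ge2$ gives
$$K\le dL(2+20|\mathsf E|L/r)\le21\,dL^2|\mathsf E|/r .$$
This proves the first inequality. The commute time equals $2|\mathsf E|$ times the effective resistance (Chandra et al., 1996), and the resistance is at most the distance. So $\tau\le2|\mathsf E|r$, which proves the second. For arbitrary messages, the same computation gives $K\le Cd^{3/2}\log(2d)L^2|\mathsf E|/r$. $\square$

**Proof of Theorem 4.2.** Use Lemma B.2 with $s=4R$ and $r\ge R$. It gives $K\le C_D\,dL^{D+1}$ for affine messages, and $K\le C_D\,d^{1+D/2}\log(2d)L^{D+1}$ in general. Now use $n/4\le6K$. $\square$

## E Proof of Theorem 5.1

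All constants in this appendix depend only on $D$. We use layers of the form
$$h_v\mapsto\mathrm{ReLU}\big(\Omega h_v+\Omega'(\mathsf Ah)_v+\text{bias}\big).$$
They have the form (1) with $W=I$, since $\mathsf A\mathbf 1=\mathbf 1$. Call $2\max(\|\Omega\|_{\rm op},\|\Omega'\|_{\rm op})$ the *size* of a layer. ReLU is positively homogeneous, so we can divide each layer by its size, rescale the biases, and absorb the factors into $\theta$. This gives $\omega=c_2=1/2$. It therefore suffices to bound $|\theta|$ times the product of the sizes.

**Parameters.** The network will have width at most $d_0q$, where $q=\min\{R^D,\lfloor d/d_0\rfloor\}$. Let $\ell$ be the least power of two that is at least $\max\{4,(qR)^{1/(D+1)}\}$, and let $J=\lceil\ell^D/q\rceil$. Then $\ell$ divides $R$, and
$$R/\ell+J=O\big(1+(n/d)^{1/(D+1)}\big). \tag{7}$$

**Boxes.** The *boxes of offset $a$* are the translates of $a+\{1,\dots,\ell-1\}^D$ by $2\ell\mathbb Z^D$. The boxes of the $4^D$ offsets in $\{0,\ell/2,\ell,3\ell/2\}^D$ cover the torus. Assign each $u\in U$ to one offset that covers it. Its partner $u+2Re_1$ occupies the same position in another box of that offset. We treat the offsets in parallel, on separate channels, so fix one offset $a$.

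We use $q$ *moving* channels for the nodes assigned to $a$, and $q$ *static* channels for their partners. Put $S=(I+\mathsf A)/2$. Transport consists of phases $j=0,\dots,4R/\ell$, each of $t_0=C_0\ell^2$ layers, where $C_0$ is a large integer. Every layer applies $S$ to a channel and then sets it to zero outside the current boxes. In phase $j$, the current offset is $a+j\ell e_1/2$ for moving channels and $a$ for static channels.

Each current box is at distance at least two from all boxes of the preceding layer except its own predecessor. The contents of different boxes therefore never mix. In the last phase, the moving boxes have travelled by $2Re_1$ and coincide with the static ones.

**Loss in transport.** On a box $\Lambda$, in local coordinates, the operator $S_\Lambda=1_\Lambda S1_\Lambda$ has orthonormal eigenvectors and positive eigenvalues
$$\varphi_k(v)=(2/\ell)^{D/2}\prod_i\sin\frac{\pi k_iv_i}\ell,\qquad\lambda_k=\frac12+\frac1{2D}\sum_i\cos\frac{\pi k_i}\ell,\qquad1\le k_i<\ell .$$
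Write $\varphi,\lambda$ for the case $k=(1,\dots,1)$. Then $|\varphi_k|\le(\prod_ik_i)\varphi$. The inequality $\cos\frac\pi\ell-\cos\frac{\pi k_i}\ell\ge2(k_i^2-1)/\ell^2$ gives
$$\lambda_k/\lambda\le\exp\Big(-\sum_i\frac{k_i^2-1}{D\ell^2}\Big).$$
Choose $C_0$ so that $\sum_{k\ne\mathbf 1}\prod_ik_i^2e^{-C_0(k_i^2-1)/D}\le1/2$, where the sum is over positive integer vectors. The spectral expansion then yields, entrywise,
$$S_\Lambda^{t_0}\ge\tfrac12\lambda^{t_0}\varphi\varphi^\top\ge c\,\varphi\varphi^\top .$$
The vectors $\varphi$ of consecutive moving boxes have inner product $\ell^{-1}\cot(\pi/\ell)\ge1/4$. For static boxes the inner product is one. Also, $\varphi\ge(2/\ell)^{3D/2}$ on its box.

Multiply these bounds over the phases. An initial signal $f$ on a box produces the value $\sum_u\kappa_uf_u$ at the center of its final box, where every coefficient satisfies
$$\kappa_u\ge\kappa:=\ell^{-C}e^{-CR/\ell}.$$

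**Implementing transport.** Include $1+\cos(\pi v_i/\ell)$ and $1+\sin(\pi v_i/\ell)$, for $i\le D$, among the positional encodings. Their oscillating parts are eigenvectors of $S$ with eigenvalue $\lambda'=1-(1-\cos(\pi/\ell))/(2D)$. The update $p\mapsto1+(Sp-1)/\lambda'$ therefore preserves them.

Put $\delta=\ell^{-2}q^{-1/2}$. For each of the two channel families, let $a'$ be its offset in the next layer. From the positional channels, each layer computes the gates
$$\chi_i(v)=\mathrm{ReLU}\Big(\delta\sin\frac\pi\ell-\delta\sin\frac{\pi(v_i-a_i')}\ell\Big).$$
The next layer updates the data channels of that family by $f\mapsto\mathrm{ReLU}(Sf-\delta\sum_i\chi_i)$.

All gates vanish inside the boxes, and outside them some gate is at least $\delta/\ell$. The update is thus exactly the required one whenever $0\le f\le\alpha:=\delta^2/\ell$, and it preserves this condition. The weights into and out of the gates have norm $O(\delta\sqrt q)=O(\ell^{-2})$. Each of the $O(R\ell)$ transport layers therefore has size $1+O(\ell^{-2})$, and the product of their sizes is $e^{O(R/\ell)}$.

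**Encoding.** Give the positions of a box distinct slots $(i,j)\in\{1,\dots,q\}\times\{0,\dots,J-1\}$. A node $u$ carried by a family, with slot $(i,j)$, receives a positional vector $e_u\in[0,1]^q$ for that family. Its only nonzero entry is $3^{-j}\kappa/\kappa_u$, in coordinate $i$. All other nodes receive $e_u=0$.

The first layer has size $O(1)$. It copies the trigonometric channels, computes the first gates, and sets
$$f_u=\mathrm{ReLU}\big(\alpha e_u+\tfrac\alpha2(x_u-1)\mathbf 1\big)=\alpha\beta_ue_u,\qquad\beta_u=(1+x_u)/2 .$$
After transport, channel $i$ at a box center holds $\alpha\kappa\sum_j3^{-j}\beta_{i,j}$. Here $\beta_{i,j}$ is the bit in slot $(i,j)$, or zero if the slot is empty. Partners occupy the same slot, at the same center, in the moving and static families.

**Decoding.** One layer, of size $n^{O(1)}/\kappa$, computes for each channel
$$z=\mathrm{ReLU}\Big(\frac1{\alpha\kappa}\Big(f-\ell^2\sum_{i=1}^D\big(1-\sin\tfrac{\pi(v_i-a_i)}\ell\big)\Big)\Big).$$
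This equals the ternary number at each center. It is zero elsewhere, since $f\le1$ and $1-\cos(\pi/\ell)\ge2/\ell^2$.

The leading digit of $z$ is $\beta=\mathrm{ReLU}(2z-1)-\mathrm{ReLU}(2z-2)$, and the remaining digits form the number $3(z-\beta)$. Also, $|\beta-\beta'|=\mathrm{ReLU}(\beta-\beta')+\mathrm{ReLU}(\beta'-\beta)$. So $O(J)$ node-wise layers, each of size $O(1)$ and with $O(1)$ units per channel, count the slots in which the two families disagree. Finally,
$$Q=\frac n4-2\sum_{u\in U}|\beta_u-\beta_{u+2Re_1}| .$$
A SUM readout over these counts and one constant unit outputs $Q$, with $|\theta|=O(\sqrt q)$.

The width is $O(q)$, which fixes $d_0$. The depth is $O(R\ell+J)=O(R^2)$. The gain is $n^{O(1)}e^{O(R/\ell+J)}$, and (7) completes the proof. $\square$
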